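\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Su}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\hb}{h_{\mathrm b}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Clin}{C_{\mathsf{lin}}}
\newcommand{\Call}{C_{\mathsf{all}}}
\newcommand{\ISW}{I^{\mathsf{gmi}}_{\mathsf{HDD\text{-}SW}}}
\newcommand{\IBW}{I^{\mathsf{gmi}}_{\mathsf{HDD\text{-}BW}}}

\begin{document}

\title{Achievable Information Rates for Nonbinary Linear Codes with Hard Decision Decoding: Beyond the Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
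With symbol-wise hard decision decoding (HDD), the receiver looks for the codeword nearest in Hamming distance to the detected symbols. The achievable information rate in use for this decoder is the capacity of the $M$-ary symmetric channel with the same symbol error probability $\delta$. We ask whether a linear code over $\F_M$ can do better by exploiting the distribution of the error values, which the decoder ignores. For randomly scrambled linear codes on a memoryless channel with $0<\delta<1-1/M$, we show that it can if and only if the nonzero values of the symbol error $Z$ are not equiprobable. Our main result is that, for fixed $M$ and $\delta\to0$, the code can recover essentially the whole loss. The best rate is $\log M-H(Z)-O(\delta^{6/5}\log(1/\delta))$, and no syndrome decoder can exceed $\log M-H(Z)$. With unrestricted codes, the Hamming decoder attains the Shannon capacity of the hard-detected channel to the same accuracy. For Gray-labeled square QAM with fixed $M\ge16$ and sufficiently high signal-to-noise ratio, nonbinary linear codes with symbol-wise HDD therefore exceed the generalized mutual information of bit-wise HDD. The results concern exact minimum distance decoding, and we give no low-complexity algorithm.
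\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{igh-speed} fiber-optic receivers often take a hard decision on every symbol before decoding. An $M$-point constellation then gives a discrete channel with input $X$, output $\hat X$, and symbol error probability $\delta$. Liga \emph{et al.} \cite{Liga} evaluated the achievable information rate (AIR) $I(X;\hat X)$ of a decoder that uses the transition probabilities of this channel. Sheikh, Graell i Amat, and Liva \cite{Sheikh} pointed out that conventional hard decision decoding (HDD) uses only the Hamming distance. For the symbol-wise Hamming metric they derived the generalized mutual information (GMI)
\begin{equation}\label{eq:gmi}
\ISW=\log M-\hb(\delta)-\delta\log(M-1),
\end{equation}
which is the capacity of the $M$-ary symmetric channel (QSC) with error probability $\delta$. They noted that it need not be the largest achievable rate. For quadrature amplitude modulation (QAM) they found it to be lower than the GMI of bit-wise HDD, and they recommended binary codes. They also designed their nonbinary staircase codes for the QSC, on the grounds that the decoder treats the channel as symmetric.

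The errors of QAM are far from symmetric, since almost all of them go to a nearest neighbor. It is known that a suitable code can make up for part of a decoder mismatch. The GMI \cite{Merhav} can be improved by constant-composition codes and coding over blocks \cite{CN}, by parallel codebooks \cite{Lapidoth}, and by superposition coding \cite{SMG,SB15,Counter}. Upper bounds are given in \cite{KG,SB22}, and a multi-letter formula for stochastic decoders in \cite{Molina}; see \cite{Survey,Scarlett26} for overviews. The improved random coding bounds use nonlinear ensembles in general, whereas the codes used with HDD are linear. The distinction matters: Chen, He, and Jagmohan \cite{Chen} showed that linearity can cost rate in Slepian--Wolf coding with a mismatched decoder. Moreover, a linear code over $\F_M$ and the Hamming metric are both invariant under multiplication by a nonzero scalar, so neither can favor one error value over another. It is thus natural to ask whether \eqref{eq:gmi} is the true limit for linear codes.

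In this paper, we show that it is not, and we determine the limit up to $o(\delta)$ as $\delta\to0$ for fixed $M$. Let $Z=\hat X-X\in\F_M$, let $\nu$ be the distribution of $Z$ given $Z\ne0$, and let $\Clin$ be the supremum of the rates achievable by randomly scrambled linear codes with symbol-wise HDD. For $0<\delta<1-1/M$,
\begin{equation}\label{eq:gap}
\ISW\le \Clin\le\log M-H(Z)=\ISW+\delta\,[\log(M-1)-H(\nu)].
\end{equation}
The first inequality is strict whenever $\nu$ is not uniform (Theorem~\ref{th:strict}). For $\delta\le(10M)^{-5}$, the second is tight up to $O(M\delta^{6/5}\log(1/\delta))$, whatever $\nu$ is (Theorem~\ref{th:lin}). For fixed $M$ and $\delta\to0$, the same construction gives nonlinear codes that achieve $I(X;\hat X)-o(\delta)$ with the Hamming decoder (Theorem~\ref{th:all}). The term of order $\delta$ is the one that separates the hard-detection AIRs of \cite{Liga,Sheikh} at high signal-to-noise ratio (SNR), and Section~\ref{sec:qam} evaluates it for Gray-labeled square QAM. To our knowledge, this term was not previously known for the Hamming decoder on general nonsymmetric channels.

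Our codes have two layers of parity checks. This is a linear form of superposition coding \cite{SMG,SB15}, with a check matrix related to Wolf's tensor product construction \cite{Wolf}. The new ingredient is a first layer whose syndrome reveals the histogram of the error values at almost no cost in rate. It borrows from spatial coupling \cite{KRU} the idea of placing checks along a long chain, so that boundary effects are small. It also resembles the split-and-mix protocol of \cite{IKOS}, in which a pool of anonymous shares reveals little more than their sum.

Notation: Logarithms are natural, $\hb$ is the binary entropy function, and $\F_q^*=\F_q\setminus\{0\}$. Vectors and matrices are in boldface, and $\wt(\bm z)$ is the Hamming weight. The term $o(N)$ and the abbreviation w.h.p.\ (with probability tending to one) refer to block length $N\to\infty$ for a fixed channel. Constants in $O(\cdot)$ are absolute, except where $M$ is declared fixed. We often use $\sum_{j\le k}\binom nj\le(en/k)^k$ for $0<k\le n$.

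\section{Preliminaries}

We consider a discrete memoryless channel $P_{\hat X|X}$ with input and output alphabet $\X$, where $|\X|=M\ge2$. The input $X$ is uniform, and $\delta=\Pr\{\hat X\ne X\}$ satisfies $0<\delta<1-1/M$.

\subsection{Symbol-Wise Hard Decision Decoding with Unrestricted Codes}

A code $\mathcal C\subseteq\X^N$ has rate $N^{-1}\log|\mathcal C|$. Decoding succeeds if the transmitted codeword is strictly closer to $\hat{\bm X}$ in Hamming distance than every other codeword. We denote by $\Call$ the supremum of the rates of code sequences whose average block error probability tends to zero. This is the mismatch capacity for the Hamming metric.

\subsection{Symbol-Wise Hard Decision Decoding with Linear Codes}\label{sec:linear}

Let $M$ be a prime power, and fix a labeling that identifies $\X$ with $\F_M$. As is customary for linear codes on nonsymmetric channels \cite{BB}, a uniformly distributed scrambling word, known to the receiver, is added to the codeword. The transmitted word $\bm X$ is then uniform on $\F_M^N$, and $\bm Z=\hat{\bm X}-\bm X$ has independent entries distributed as $Z$. Decoding succeeds if and only if $\bm Z$ is the unique word of minimum weight in its coset. We denote by $\Clin$ the supremum of the rates achievable in this way by $\F_M$-linear codes. Some fixed scrambling word is at least as good as the average, so $\Clin\le\Call$.

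A successful decoder recovers $\bm Z$ from its coset, and there are $M^N/|\mathcal C|$ cosets. Fano's inequality gives
\begin{equation}\label{eq:syn}
\Clin\le\log M-H(Z),\qquad H(Z)=\hb(\delta)+\delta H(\nu).
\end{equation}
This standard bound holds for every additive code and every decoder that estimates $\bm Z$ from its syndrome. For $M=2^m$, it applies in particular to scrambled binary linear codes with bit-wise HDD.

\subsection{Codes with Two Layers of Parity Checks}

To treat linear and unrestricted codes together, we let $\X$ be a subset of a finite field $\F_q$ and take differences in $\F_q$. Let $\bm X$ be uniform on $\X^N$, and put
\[
t=\lceil\delta N+N^{2/3}\rceil,\qquad \B=\{\bm z\in\F_q^N:\wt(\bm z)\le t\}.
\]
For a matrix $\bm A$ over $\F_q$ with $N$ columns, let $\bm A\B=\{\bm A\bm z:\bm z\in\B\}$ and
\[
\Li=\{\bm z\in\B:\ \bm A\bm z=\bm A\bm Z,\ \ \hat{\bm X}-\bm z\in\X^N\}.
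\]

\begin{lemma}\label{lem:layers}
For infinitely many $N$, let $\bm A$ be a possibly random matrix, independent of $(\bm X,\hat{\bm X})$. Suppose that $|\bm A\B|\le e^{Nr_1+o(N)}$ always, and $|\Li|\le e^{Nr_2+o(N)}$ w.h.p. Then $\Call\ge\log M-r_1-r_2$. If $\X=\F_q$, the same bound holds for $\Clin$.
\end{lemma}

\begin{IEEEproof}
Fix $\varepsilon>0$. For $j=1,2$, draw independently a uniform matrix $\bm H_j$ with $k_j=\lceil N(r_j+\varepsilon)/\log q\rceil$ rows. Let $\bm H$ consist of the rows of $\bm H_1\bm A$ and those of $\bm H_2$. The value of $\bm H\bm x$ partitions $\X^N$ into at most $q^{k_1+k_2}$ codes. We decode in the code that contains $\bm X$.

W.h.p., $\bm Z\in\B$. A decoding error then requires a word $\bm z\in\B\setminus\{\bm Z\}$ with $\bm H\bm z=\bm H\bm Z$ and $\hat{\bm X}-\bm z\in\X^N$. There are two cases. Either some $\bm y\in\bm A\B\setminus\{\bm A\bm Z\}$ satisfies $\bm H_1(\bm y-\bm A\bm Z)=\bm 0$, or some $\bm z\in\Li\setminus\{\bm Z\}$ satisfies $\bm H_2(\bm z-\bm Z)=\bm 0$. Given $\bm A,\bm X,\hat{\bm X}$, these events have probabilities at most $|\bm A\B|q^{-k_1}$ and $|\Li|q^{-k_2}$. Hence we can fix $\bm H$ so that the error probability $P_{\mathsf e}$ tends to zero.

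If $\X=\F_q$, the codes are the cosets of $\ker\bm H$, and $P_{\mathsf e}$ is the error probability of this linear code with scrambling. In general, the codes with at least $\frac12M^Nq^{-k_1-k_2}$ words cover at least half of $\X^N$, so one of them has error probability at most $2P_{\mathsf e}$. Letting $\varepsilon\to0$ proves both claims.
\end{IEEEproof}

The choice $\bm A=\bm I$ gives $r_1=\hb(\delta)+\delta\log(M-1)$ and $r_2=0$ when $\X=\F_M$. This is the lower bound in \eqref{eq:gap}.

\section{Achievable Information Rates for Linear Codes}

\subsection{Achievable Information Rate at an Arbitrary Noise Level}

We first determine when the GMI is the limit for linear codes.

\begin{theorem}\label{th:strict}
Let $\X=\F_M$ and $0<\delta<1-1/M$. Then $\Clin=\ISW$ if $\nu$ is uniform on $\F_M^*$, and $\Clin>\ISW$ otherwise.
\end{theorem}

\begin{IEEEproof}
For uniform $\nu$, the two bounds in \eqref{eq:gap} coincide. Suppose that $\nu$ is not uniform. Let $L$ be a multiple of $M-1$, and let $\bm c\in(\F_M^*)^L$ contain every element of $\F_M^*$ equally often. Split the $N$ positions into $N/L$ blocks of length $L$. Let $\bm A$ compute, in each block, the syndrome with respect to the one-dimensional code $\F_M\bm c$. Put
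\[
s=\frac{\delta}{(1-\delta)(M-1)}<1 .
\]

To bound $|\bm A\B|$, let $\Sigma=\sum s^{w}$, where the sum is over the cosets of $\F_M\bm c$ and $w$ is the minimum weight in the coset. An element of $\bm A\B$ is a tuple of cosets whose minimum weights add up to at most $t$. Hence $|\bm A\B|\le s^{-t}\Sigma^{N/L}$. Let $\bm Z'$ be the noise in $L$ uses of the QSC with error probability $\delta$, and let
\[
\alpha_L=\Pr\{\wt(\bm Z'-\bm c)<\wt(\bm Z')\}.
\]
On the QSC, a word of weight $w$ has probability $(1-\delta)^Ls^w$. Thus $(1-\delta)^L\Sigma$ is the probability of a set of coset leaders, and it is at most $1-\alpha_L$. We may therefore take
\[
r_1=\hb(\delta)+\delta\log(M-1)+L^{-1}\log(1-\alpha_L).
\]

To bound $|\Li|$, let $\bm Z_j$ be the $j$th block of $\bm Z$. Every $\bm z\in\B$ satisfies $s^{(\wt(\bm z)-t)/2}\ge1$, so
\[
|\Li|\le s^{(\wt(\bm Z)-t)/2}\prod_{j=1}^{N/L}\ \sum_{\lambda\in\F_M}s^{[\wt(\bm Z_j-\lambda\bm c)-\wt(\bm Z_j)]/2}.
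\]
The factor in front is $e^{o(N)}$ w.h.p. For $\lambda\neq0$, the word $\lambda\bm c$ again contains every element of $\F_M^*$ equally often. The $N/L$ sums are therefore independent with mean $1+(M-1)\beta^L$, where $\beta$ is the geometric mean of
\[
\beta_a=(1-\delta)\sqrt s+\frac{\delta\nu(a)}{\sqrt s}+\delta(1-\nu(a)),\qquad a\in\F_M^*.
\]
By Markov's inequality, we may take $r_2=L^{-1}\log(1+(M-1)\beta^L)$.

It remains to compare $\alpha_L$ with $\beta^L$. The difference $\wt(\bm Z'-\bm c)-\wt(\bm Z')$ is a sum of $L$ independent variables. Each equals $1$ with probability $1-\delta$, equals $-1$ with probability $\delta/(M-1)$, and is zero otherwise. Their mean is positive, so Cram\'er's theorem gives
\[
\lim_{L\to\infty}\alpha_L^{1/L}=\min_{u>0}\left[(1-\delta)u+\frac{\delta}{(M-1)u}+\delta\,\frac{M-2}{M-1}\right]=:\bar\beta .
\]
The minimum is at $u=\sqrt s$, so $\bar\beta$ is the arithmetic mean of the $\beta_a$. These are not all equal, hence $\beta<\bar\beta$. For a large fixed $L$ we get $(1-\alpha_L)(1+(M-1)\beta^L)<1$, and Lemma~\ref{lem:layers} gives $\Clin>\ISW$.
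\end{IEEEproof}

The gain in this proof is very small. We next construct a matrix $\bm A$ that closes almost all of the gap in \eqref{eq:gap} when $\delta$ is small.

\subsection{A Syndrome That Reveals the Error Values}\label{sec:construction}

Let $\X\subseteq\F_q$. Assume that $\eta=q\delta^{1/5}$ is at most $1/10$, and put
\[
K=\lceil1/\eta\rceil,\qquad\gamma=1-1/K,\qquad\rho=\eta^2/q,\qquad J=K^{q-1}.
\]
Consider the box of $J$ integer vectors with coordinates indexed by $\F_q^*$ and entries in $\{1,\dots,K\}$. Denote the unit vectors by $\bm u_\mu$, $\mu\in\F_q^*$. Each $\lambda\in\F_q^*$ defines a permutation of coordinates $T_\lambda$ by $T_\lambda\bm u_\mu=\bm u_{\lambda\mu}$, and $T_\lambda$ maps the box onto itself.

The matrix $\bm A$ has $n_{\mathsf r}=J\lceil t/(\rho J)\rceil$ \emph{left} rows and as many \emph{right} rows. Each row $r$ is assigned a point $\bm v_r$ of the box, with every point used equally often on each side. A \emph{port} is a pair $p=(r,a)$ of a row and a value $a\in\F_q^*$. Its \emph{location} is $\Phi(p)=T_a\bm v_r$. We write $\lambda p=(r,\lambda a)$, so that $\Phi(\lambda p)=T_\lambda\Phi(p)$. Each side has $n_{\mathsf p}=(q-1)n_{\mathsf r}$ ports, exactly $n_{\mathsf p}/J$ at each location.

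For $\lambda\in\F_q^*$, let $\E_\lambda$ be the set of pairs of a left port $p$ and a right port $p'$ such that
\begin{equation}\label{eq:step}
\Phi(p')-\Phi(p)=\bm u_\lambda .
\end{equation}
There are $\gamma J$ possible locations for $p$, so $|\E_\lambda|=\gamma n_{\mathsf p}^2/J$. Multiplying both ports by $\lambda$ maps $\E_1$ bijectively onto $\E_\lambda$.

For $i=1,\dots,N$, draw $(p_i,p_i')$ independently and uniformly from $\E_1$. If $p_i=(r,a)$ and $p_i'=(r',a')$, then column $i$ of $\bm A$ has the entry $a$ in row $r$, the entry $a'$ in row $r'$, and zeros elsewhere. We say that the column \emph{meets} rows $r$ and $r'$, and that an error of value $\lambda$ at position $i$ \emph{occupies} the ports $(\lambda p_i,\lambda p_i')$. This pair is uniform on $\E_\lambda$.

The idea is as follows. Since $\rho$ is small, few errors share a row, so $\bm A\bm Z$ is essentially the list of occupied ports. Whatever the error values are, these ports are spread almost uniformly over the box. Protecting $\bm A\bm Z$ against all patterns in $\B$ thus costs little more than protecting it against the likely ones. Yet by \eqref{eq:step}, the sum of the right locations minus the sum of the left locations is the histogram of the error values. The second layer then has to exclude only patterns with nearly the true histogram.

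To state this precisely, let $\Lambda$ be the set of nonzero differences of elements of $\X$, and put
\begin{equation}\label{eq:theta}
\pi(\lambda)=\Pr\{\hat X-\lambda\in\X\},\qquad
\Theta=\sum_{\lambda\in\Lambda}\nu(\lambda)\log\frac{\pi(\lambda)}{\nu(\lambda)} .
\end{equation}

\begin{prop}\label{prop:main}
Suppose that $\eta\le1/10$ and $\pi(\lambda)\ge1/q$ for all $\lambda\in\Lambda$. Then $\bm A$ satisfies the hypotheses of Lemma~\ref{lem:layers} with
\[
r_1+r_2\le\delta\log\frac e\delta+\delta\,\Theta+O\!\left(q\,\delta^{6/5}\log\frac1\delta\right).
\]
\end{prop}

The proof is given in the Appendix.

\subsection{Achievable Information Rate at Low Noise}

Our main result follows by taking $\X$ to be the whole field.

\begin{theorem}\label{th:lin}
There is an absolute constant $c$ such that, for every channel on $\F_M$ with $0<\delta\le(10M)^{-5}$,
\[
\log M-H(Z)-cM\delta^{6/5}\log\frac1\delta\ \le\ \Clin\ \le\ \log M-H(Z).
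\]
\end{theorem}

\begin{IEEEproof}
The upper bound is \eqref{eq:syn}. With $q=M$ we have $\eta\le1/10$, $\pi\equiv1$, and $\Theta=H(\nu)$. Also $\delta\log(e/\delta)\le\hb(\delta)+\delta^2$. The lower bound now follows from Proposition~\ref{prop:main} and Lemma~\ref{lem:layers}.
\end{IEEEproof}

Note that $\bm A$ does not depend on $\nu$. The distribution of the error values enters the ensemble only through the number of rows of $\bm H_2$.

The condition that $\delta$ be small in terms of $M$ cannot be dropped if $\log M-H(Z)$ is to be approached. If there are more errors than parity checks, some nonzero codeword is supported on the error positions, and subtracting a multiple of it lowers the weight of $\bm Z$. Hence $\Clin\le(1-\delta)\log M$. This is below $\log M-H(Z)$ as soon as $\delta>e^{1+H(\nu)}/M$.

\section{Achievable Information Rates for Unrestricted Codes}

Since $H(X|\hat X)=H(Z|\hat X)\le H(Z)$, the bound \eqref{eq:syn} can be smaller than the channel-aware rate $I(X;\hat X)$. Nonlinear codes recover this difference as well.

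\begin{theorem}\label{th:all}
There is an absolute constant $c$ such that, for every $M\ge2$ and every channel with $0<\delta\le(40M^2)^{-5}$, the Shannon capacity $C$ satisfies
\[
I(X;\hat X)-cM^2\delta^{6/5}\log\frac1\delta\ \le\ \Call\ \le\ C\ \le\ I(X;\hat X)+cM^2\delta^2\log^2\frac1\delta .
\]
\end{theorem}

\begin{IEEEproof}
Choose a prime $\ell$ with $M<\ell<2M$, and let $q=\ell^2$, so that $\eta\le1/10$. Identify the additive group of $\F_q$ with $\F_\ell^2$, and identify $\X$ with $M$ points of the parabola $\{(a,a^2)\}$. This is a classical Sidon set \cite{ET}: since $\ell$ is odd, a nonzero difference $(b-a,b^2-a^2)$ determines $a$ and $b$. Each $\lambda\in\Lambda$ thus equals $\hat x-x$ for exactly one pair $(x,\hat x)$, and
\[
\delta\nu(\lambda)=P_{X\hat X}(x,\hat x),\qquad
\pi(\lambda)=P_{\hat X}(\hat x)\ge\frac1M-\delta\ge\frac1{2M}\ge\frac1q .
\]
It follows that
\begin{equation}\label{eq:offdiag}
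\delta\log\frac e\delta+\delta\,\Theta=\delta-\sum_{x\ne\hat x}P_{X\hat X}(x,\hat x)\log P_{X|\hat X}(x|\hat x).
\end{equation}
Let $\delta_{\hat x}=1-P_{X|\hat X}(\hat x|\hat x)$, which is at most $2M\delta$. The terms of $H(X|\hat X)$ with $x=\hat x$ add up to
\[
-\sum_{\hat x}P_{\hat X}(\hat x)(1-\delta_{\hat x})\log(1-\delta_{\hat x})
\ge\sum_{\hat x}P_{\hat X}(\hat x)\,\delta_{\hat x}(1-\delta_{\hat x})\ge\delta-2M\delta^2 .
\]
So \eqref{eq:offdiag} is at most $H(X|\hat X)+2M\delta^2$. Proposition~\ref{prop:main} and Lemma~\ref{lem:layers} give the first inequality of the theorem. The second is the converse of the channel coding theorem.

For the third, let $D_x=D(P_{\hat X|X=x}\|P_{\hat X})$. Every input is received in error with probability at most $M\delta$, and $|MP_{\hat X}(\hat x)-1|\le M\delta$. Hence $D_x=\log M+O(M\delta\log(1/\delta))$. Consider an input distribution $Q$ at $\ell_1$ distance $v$ from the uniform one. Its output distribution $Q'$ is at distance at least $(1-2M\delta)v\ge v/2$ from $P_{\hat X}$. By Pinsker's inequality, its mutual information is
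\[
\sum_xQ(x)D_x-D(Q'\|P_{\hat X})\le I(X;\hat X)+O\!\left(vM\delta\log\frac1\delta\right)-\frac{v^2}8 .
\]
Maximizing over $v$ completes the proof.
\end{IEEEproof}

\section{Results for QAM on the Gaussian Channel}\label{sec:qam}

We now consider square $M$-QAM, $M=2^m$ with $m$ even and fixed, in additive white Gaussian noise with nearest-point detection. Each real dimension carries the binary reflected Gray labeling, and the labels are identified with $\F_M$ through any basis. Let $\epsilon_i$ be the error probability of bit level $i$ and $\bar\epsilon$ their average. The GMI of bit-wise HDD is $\IBW=\log M-m\hb(\bar\epsilon)$ \cite{Sheikh}. Encoding the levels separately raises the rate of that decoder to $I_{\mathsf{MLC}}=\log M-\sum_i\hb(\epsilon_i)$ \cite{Lapidoth}, which is also the channel-aware bit-wise rate in \cite{Sheikh}.

Let $\xi\in(0,1/2)$ be the probability that one real noise component exceeds half the minimum distance. As $\xi\to0$, each transition to a nearest neighbor has probability $\xi+O(\xi^2)$, and all other errors have total probability $O(\xi^2)$. A point has on average $\bar d=4(1-1/\sqrt M)$ nearest neighbors, so
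\[
\delta=\bar d\,\xi+O(\xi^2),\qquad H(X|\hat X)=\delta\log(e\bar d/\delta)+o(\delta).
\]
In each dimension, bit $j$ changes at $2^{j-1}$ of the $\sqrt M-1$ decision boundaries. Thus $\nu$ tends to a distribution $\nu_0$ on the $m$ single-bit errors, which takes each of the values
\[
\frac{2^{j-1}}{2(\sqrt M-1)},\qquad j=1,\dots,m/2,
\]
twice. The ratios $\epsilon_i/\delta$ tend to the same values. Together with Theorems~\ref{th:lin} and~\ref{th:all}, this shows that all the rates have the form
\begin{equation}\label{eq:kappa}
\log M-\delta\log(e/\delta)-\kappa\,\delta+o(\delta),
\end{equation}
with the coefficients $\kappa$ listed in Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{The coefficient $\kappa$ in \eqref{eq:kappa}, with numerical values in bits. Smaller is better.}\label{tab}
\begin{tabular}{llccc}
\toprule
Rate & $\kappa$ & 16-QAM & 64-QAM & 256-QAM\\
\midrule
$\ISW$ & $\log(M-1)$ & 3.91 & 5.98 & 7.99\\
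$\IBW$ & $\log m$ & 2.00 & 2.58 & 3.00\\
$\Clin$ and $I_{\mathsf{MLC}}$ & $H(\nu_0)$ & 1.92 & 2.38 & 2.64\\
$\Call$ and $I(X;\hat X)$ & $\log\bar d$ & 1.58 & 1.81 & 1.91\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}
For square $M$-QAM with the binary reflected Gray labeling, $\Clin>\ISW$ at every finite positive SNR. For each fixed $M\ge16$ and all sufficiently high SNR,
\[
\ISW<\IBW<\Clin<\Call ,
\]
and each of the three gaps is of order $\delta$.
\end{corollary}

\begin{IEEEproof}
The two halves $Z^{(1)},Z^{(2)}$ of $Z$ are independent and identically distributed, with
\[
\Pr\{Z^{(1)}=0\}=1-2(1-1/\sqrt M)\,\xi>1/\sqrt M .
\]
Hence $0<\delta<1-1/M$. If $\nu$ were uniform, the errors $(a,0)$ and $(a,a)$ would have the same positive probability for every $a\ne0$. Then $Z^{(1)}$ would be uniform, a contradiction. So Theorem~\ref{th:strict} applies.

For $M\ge16$, the distribution $\nu_0$ is not uniform on its $m$ values, and its largest value is $1/\bar d$. Therefore $\log\bar d<H(\nu_0)<\log m<\log(M-1)$, and the second claim follows from \eqref{eq:kappa}.
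\end{IEEEproof}

For 256-QAM, for example, the best linear codes save $5.35$ bits of redundancy per symbol error relative to \eqref{eq:gmi} in the high-SNR limit, with no change of decoding metric. By Section~\ref{sec:linear} and Theorem~\ref{th:lin}, scrambled binary linear codes with bit-wise HDD cannot exceed $\Clin$ by more than $o(\delta)$.

\section{Conclusion}

A decoder that treats the channel as symmetric does not confine a linear code to the capacity of the symmetric channel. With scrambling and $0<\delta<1-1/M$, linear codes exceed that capacity whenever the error values are not equiprobable. Such codes necessarily fail on the QSC with the same $\delta$, so performance on the QSC does not identify the best codes. For fixed $M$ and $\delta\to0$, the Hamming metric costs only $o(\delta)$ relative to the best syndrome decoder for linear codes, and relative to the best decoder for unrestricted codes.

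These results do not affect the comparison of staircase codes in \cite{Sheikh}. We have no efficient decoder for our codes, and the values of $\delta$ covered by Theorems~\ref{th:lin} and~\ref{th:all} are far below practical ones. We do not know whether the exponent $6/5$ is optimal, or how much of the gain survives iterative bounded distance decoding.

\appendices
\section{Proof of Proposition~\ref{prop:main}}

We use the notation of Section~\ref{sec:construction} and write $\zeta=\eta\log(1/\delta)$. The quantities $K$, $J$, and $\rho$ do not depend on $N$, and $n_{\mathsf p}/t\to(q-1)/\rho$.

\subsection{The First Layer}

For $\bm z\in\B$, the left part of $\bm A\bm z$ has at most $t$ nonzero entries, so it is specified by a set of at most $t$ left ports. The same holds on the right. Hence $|\bm A\B|\le(en_{\mathsf p}/t)^{2t}$, and we may take
\begin{equation}\label{eq:r1}
r_1=2\delta\log\frac{e(q-1)}{\rho}.
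\end{equation}
The rest of the proof bounds $|\Li|$.

\subsection{Typical Error Patterns}

Let $\Su$ be the support of $\bm Z$. Let $\Su_0$ be the set of $i\in\Su$ whose column shares no row with another column indexed by $\Su$. Call $\lambda\in\Lambda$ \emph{admissible} at position $i$ if $\hat X_i-\lambda\in\X$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] We have $|\Su|\le t$. Each $\lambda\in\Lambda$ occurs $t\nu(\lambda)+o(N)$ times in $\bm Z$ and is admissible at $N\pi(\lambda)+o(N)$ positions.
\item[(b)] For every location, at most $b=t/(\gamma J)+o(N)$ errors of $\bm Z$ occupy a right port at that location.
\item[(c)] We have $|\Su_0|\ge(1-3\rho)t$.
\end{enumerate}
Statement (a) follows from Chebyshev's inequality. Given $\bm Z$, the errors occupy independent pairs of ports, and each error occupies a given port with probability at most $(n_{\mathsf p}/J)/|\E_1|=1/(\gamma n_{\mathsf p})$. This gives (b) in the same way. It also shows that a column meets a given row with probability at most $1/(\gamma n_{\mathsf r})$. So each $i\in\Su$ lies outside $\Su_0$ with probability at most $2t/(\gamma n_{\mathsf r})\le20\rho/9$. Changing one column changes $|\Su_0|$ by at most $5$, and McDiarmid's inequality gives (c).

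From now on we condition on $\bm X$, $\hat{\bm X}$, and the columns indexed by $\Su$, and we assume (a)--(c). The other columns remain independent and uniform on $\E_1$.

\subsection{Competing Patterns Have Nearly the True Histogram}

Let $\U$ and $\U'$ be the sets of left and right ports occupied by the errors in $\Su_0$. These ports lie in distinct rows. For each such port $(r,a)$, the entry of $\bm A\bm Z$ in row $r$ is $a$.

Take $\bm z\in\Li$. Each of the $|\Su_0|$ rows of $\U$ is met by some column in the support of $\bm z$. There are at most $t$ such columns, and each meets one left row. So at least $2|\Su_0|-t\ge(1-6\rho)t$ rows of $\U$ are met exactly once. If such a row is met by column $i$, then $z_ip_i$ is the port of $\U$ in that row. The same holds for $\U'$.

Call a position $i$ in the support of $\bm z$ \emph{regular} if both of its rows are of this kind, and let $\tau=12\rho t$. There are at least $t-\tau$ regular positions, and at most $\tau$ other positions in the support. The pairs $(z_ip_i,z_ip_i')$ of the regular positions form a matching between $\U$ and $\U'$, which leaves at most $\tau$ ports unmatched on each side. Summing \eqref{eq:step} over the errors in $\Su_0$ and over the regular positions gives
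\[
\sum_{i\in\Su_0}\bm u_{Z_i}-\sum_{i\text{ regular}}\bm u_{z_i}
=\sum_{p'\in\U'\text{ unmatched}}\Phi(p')-\sum_{p\in\U\text{ unmatched}}\Phi(p).
\]
Every coordinate of the right-hand side is at most $K\tau$ in absolute value. By (a) and (c), for large $N$,
\begin{equation}\label{eq:type}
\Bigl|\,|\{i\text{ regular}:z_i=\lambda\}|-t\nu(\lambda)\Bigr|\le2K\tau\qquad\text{for all }\lambda\in\Lambda .
\end{equation}

Give the value $\lambda\in\Lambda$ the \emph{mass} $\omega(\lambda)=\nu(\lambda)/\pi(\lambda)+\eta/q$. Since $1/q\le\pi(\lambda)\le1$, $\eta/q=\delta^{1/5}$, and $2q\le\delta^{-1/5}$, we have
\begin{equation}\label{eq:omega}
\sum_\lambda\pi(\lambda)\omega(\lambda)\le1+\eta,\qquad\sum_\lambda\omega(\lambda)\le2q,\qquad|\log\omega(\lambda)|\le\log\frac1\delta .
\end{equation}
The mass of a set of pairs $(i,\lambda)$ is the product of the masses of its values. The \emph{regular part} of $\bm z$ is the set $\{(i,z_i):i\text{ regular}\}$. We have $\sum_\lambda\nu(\lambda)\log\omega(\lambda)\ge-\Theta$ and $2qK\tau=24K\eta^2t\le48\eta t$. By \eqref{eq:type} and \eqref{eq:omega}, the regular part of every $\bm z\in\Li$ has mass at least
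\begin{equation}\label{eq:minmass}
\exp(-t\Theta-48\,t\zeta).
\end{equation}

\subsection{The Total Mass of the Matchings}

Consider the sets of pairs $(i,\lambda)$ with the following properties: the positions $i$ are distinct, $\lambda$ is admissible at $i$, and the port pairs $(\lambda p_i,\lambda p_i')$ are disjoint and form a matching between $\U$ and $\U'$ with at most $\tau$ unmatched ports on each side. Every regular part is such a set. Let $W$ be the total mass of all these sets. We bound its conditional mean.

Split a set into its \emph{old} pairs, with $i\in\Su$, and its \emph{new} pairs, with $i\notin\Su$. By \eqref{eq:omega}, the possible choices of $j$ old pairs have total mass at most $(2qt)^j/j!$. The unmatched ports can be chosen in at most $(et/\tau)^{2\tau}$ ways. Fix both choices. The new pairs must then match $k$ prescribed left ports to $k$ prescribed right ports, for some $k\le t-j$. We specify them in three steps.

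First, choose a value $\lambda$ for each of the $k$ left ports. By \eqref{eq:step}, this fixes the location of its partner.

Second, choose the partners. Let $k_{\bm v}$ be the number of prescribed right ports at location $\bm v$, so that $k_{\bm v}\le b$ by (b). Since $n!\le e\sqrt n\,(n/e)^n$ for $n\ge1$, the number of choices is at most
\[
\prod_{\bm v}k_{\bm v}!\le(eN)^J(b/e)^k .
\]

Third, for each matched pair of ports with value $\lambda$, choose a position outside $\Su$ at which $\lambda$ is admissible. By (a), there are at most $(1+o(1))N\pi(\lambda)$ choices. The chosen positions are distinct, so their columns produce the prescribed port pairs with probability $|\E_1|^{-k}$.

Summing over the values, the expected total mass of the choices of new pairs is at most
\[
e^{o(N)}\left(\frac be\cdot\frac{N\sum_\lambda\pi(\lambda)\omega(\lambda)}{\gamma n_{\mathsf p}^2/J}\right)^{k}\le e^{o(N)}\Delta^k,
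\qquad
\Delta=\frac{(1+\eta)\rho^2}{e\gamma^2(q-1)^2\delta}.
\]
Since $\rho^2/(q^2\delta)=q/\eta$, we have $\Delta\ge q/(e\eta)>1$. Therefore
\begin{equation}\label{eq:EW}
\mathbb E[W]\le e^{o(N)}\Bigl(\frac{et}\tau\Bigr)^{2\tau}\sum_{j\ge0}\frac{(2qt)^j}{j!}\,\Delta^{t-j}
\le e^{o(N)}\Bigl(\frac{et}\tau\Bigr)^{2\tau}e^{2e\eta t}\,\Delta^t .
\end{equation}
By Markov's inequality, $W\le N\,\mathbb E[W]$ w.h.p.

\subsection{The Second Layer}

A word $\bm z\in\Li$ is determined by its regular part and by at most $\tau$ further nonzero entries. The number of regular parts is at most $W$ divided by \eqref{eq:minmass}. The further entries can be chosen in at most $(eqN/\tau)^\tau$ ways. Since $\delta\le\rho\le\eta$ and $q\le1/\delta$, both $(eqN/\tau)^\tau$ and $(et/\tau)^{2\tau}$ are $e^{O(t\zeta)}$. By \eqref{eq:EW}, we may take
\[
r_2=\delta\,[\log\Delta+\Theta+O(\zeta)].
\]
On adding \eqref{eq:r1}, the factors $\rho^2/(q-1)^2$ cancel, and
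\[
r_1+r_2=\delta\left[\log\frac e\delta+\Theta+\log\frac{1+\eta}{\gamma^2}+O(\zeta)\right].
\]
Finally, $\log((1+\eta)/\gamma^2)=O(\eta)$ and $\delta\zeta=q\,\delta^{6/5}\log(1/\delta)$. This proves the proposition. \hfill$\blacksquare$

\end{document}
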